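# Optimal High-Probability Regret for Corrupted Graphical Bandits with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits with a feedback graph whose rewards are corrupted by an adaptive adversary. Lu, Wang, and Zhang (2021) proved a high-probability regret bound for bounded rewards that pays $\alpha C$ for corruption $C$, where $\alpha$ is the independence number. They asked for an $O(C)$ dependence and for an extension to heavy tails. We obtain both, and we determine the optimal leading term for every graph and every gap vector. With probability $1-\delta$, at all horizons $T$, our algorithm has regret $O(C+\Lambda(\sigma_T)\ln T)$ plus a term that stays bounded in $T$. Here $K$ is the number of arms, $\sigma_T=\ln(\ln(KT)/\delta)$, and $\Lambda$ is the value of an explicit convex program. A lower bound matches the term $\Lambda(\sigma_T)\ln T$ up to a constant. In particular, the optimal rate in $T$ is $\ln T\ln\ln T$, unless every sub-optimal arm has an optimal neighbor.

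## Introduction

In multi-armed bandits (MAB), a learner sees only the reward of the arm it plays. Graphical bandits (Mannor and Shamir 2011) also reveal the rewards of that arm's neighbors in a known graph. Lu, Wang, and Zhang (2021) studied this model when an adversary alters stochastic rewards by an unknown total amount $C$. For rewards in $[0,1]$, their algorithm Elise guarantees, with probability $1-\delta$,

$$\mathrm R(T)=O\Big(\alpha C+H\ln T\,\ln\frac{K\ln T}{\delta}\Big),\tag{1}$$

where $H$ is the largest sum of inverse gaps over an independent set of sub-optimal arms.

Which factors in (1) are necessary? We give the following answer.

- The factor $\alpha$ on $C$ can be removed.
- The coefficient of $\ln T$ can be lowered to $\Lambda(\sigma_T)$. This saves a factor of order $K$ on a star, and it removes $\ln K$ from the leading term for MAB.
- The coefficient $\Lambda(\sigma_T)$ is optimal for every graph and gap vector, jointly in $K$, $\delta$ and all polynomially large $T$. This includes the factor $\ln\ln T$, which enters (1) through a union bound.
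- Boundedness and knowledge of $T$ are unnecessary. A bounded moment of order $p>1$ suffices.

The algorithm screens clearly bad arms at low confidence and re-examines the few that fail. The lower bound uses an adversary that repeatedly pauses its corruption in a way the learner cannot detect.

## Related Work

### Graphical Bandits with Stochastic Rewards

Caron et al. (2012) and Cohen, Hazan, and Koren (2016) bounded the regret through clique covers and independent sets. Without corruption, the optimal asymptotic coefficient of $\ln T$ is the value $c^*$ of a covering linear program (Buccapatnam, Eryilmaz, and Shroff 2014; Wu, György, and Szepesvári 2015). Marinov, Mohri, and Zimmert (2022) obtained finite-time bounds by solving empirical versions of that program, an idea we reuse. These works do not treat corruption.

### Learning from Corrupted Rewards

The corruption model is due to Lykouris, Mirrokni, and Paes Leme (2018). Gupta, Koren, and Talwar (2019) introduced BARBAR, on which Elise is based. A term linear in $C$ is known from these works to be unavoidable.

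On graphs, an $O(C)$ term is known *in expectation*. Ito, Tsuchiya, and Honda (2022) and Dann, Wei, and Zimmert (2023) assume a unique optimal arm. The latter obtain $O(C+\alpha\ln K\ln T/\Delta_{\min})$ on undirected graphs. Hu and Chen (2025) allow several optimal arms, and their leading term is $\ln T\ln(KT)$ times the sum of the $\alpha$ largest inverse gaps. For Gaussian MAB, Jin and Zhou (2026) attain the Lai–Robbins constant in expectation.

The closest high-probability result is that of Lee et al. (2021) for linear bandits with a unique optimal arm. Its dominant terms are $C$ and the instance-optimal constant times $\ln T\ln(KT/\delta)$. We borrow their use of doubling epochs with an optimized sampling distribution.

Truncated estimators for heavy-tailed bandits come from Bubeck, Cesa-Bianchi, and Lugosi (2013). Huang, Dai, and Huang (2022) and Tani and Futami (2026) combine heavy tails with adversaries, in MAB and in linear contextual bandits respectively.

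## Problem Setup

Let $G$ be a known undirected graph on $[K]$, with $K\ge2$, and let $\phi(a)$ consist of $a$ and its neighbors. For a vector $x$ we write $x(U)=\sum_{b\in U}x(b)$. Fix a known $p\in(1,2]$ and put $q=p/(p-1)$. Round $t$ has three steps.

1. A vector $r_t\in\mathbb R^K$ is drawn from a fixed distribution, independently of the past. It satisfies $\mathbb E|r_t(a)|^p\le1$ for all $a$.
2. The adversary sees the past and $r_t$, and picks $\tilde r_t\in\mathbb R^K$.
3. The learner picks $I_t$ and sees $\tilde r_t(a)$ for $a\in\phi(I_t)$.

Rewards in $[0,1]$ are covered by $p=q=2$. Let $\mu(a)$ be the mean of arm $a$, let $a^*$ be a fixed optimal arm, and let $\Delta(a)=\mu(a^*)-\mu(a)\le2$. Let $\mathcal S\neq\varnothing$ be the set of sub-optimal arms and $\Delta_{\min}$ their smallest gap. Write $O_t(a)=\mathbb 1\{a\in\phi(I_t)\}$. As in Lu, Wang, and Zhang (2021), the regret and the corruption are the random variables

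$$\mathrm R(T)=\sum_{t\le T}\Delta(I_t),\qquad C=\sum_{t\le T}\max_a|\tilde r_t(a)-r_t(a)|.$$

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $p$.

**Definition 1.** Let $H$ be the maximum of $\sum_{a\in\mathcal I}\Delta(a)^{1-q}$ over independent sets $\mathcal I\subseteq\mathcal S$. Let $c^*$ be the minimum of $\sum_bx(b)\Delta(b)$ over $x\ge0$ with $x(\phi(a))\ge\Delta(a)^{-q}$ for all $a\in\mathcal S$.

**Definition 2.** Let $w(a)=\min_{b\in\phi(a)}\Delta(b)$. For $s>0$, the *screening cost* $\Lambda(s)$ is the minimum of

$$F(x,h)=\sum_bx(b)\Delta(b)+\sum_{a\in\mathcal S}w(a)\Delta(a)^{-q}e^{-h(a)}$$

over $x,h\ge0$ with $x(\phi(a))\ge(s+h(a))\Delta(a)^{-q}$ for all $a\in\mathcal S$.

The first sum pays for observations, and the second pays for re-examining false alarms. The same trade-off drives the alteration argument for dominating sets (Alon and Spencer 2016). Lagrangian duality gives

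$$\Lambda(s)=\max_y\sum_{a\in\mathcal S}\frac{y(a)}{\Delta(a)^q}\Big(s+1+\ln\frac{w(a)}{y(a)}\Big),\qquad c^*=\max_y\sum_{a\in\mathcal S}\frac{y(a)}{\Delta(a)^q}.\tag{2}$$

Both maxima range over $y\ge0$ supported on $\mathcal S$ with $y(\phi(b))\le\Delta(b)$ for all $b$. Such $y$ satisfy $y\le w$, and terms with $y(a)=0$ vanish. Hence $\Lambda$ is nondecreasing, and $\Lambda(cs)\le c\Lambda(s)$ for $c\ge1$.

We will use the *greedy cover* of Elise. Given demands $f$ on a set $U$, scan $U$ in decreasing order of $f$ and keep each arm that has no kept neighbor. The kept set $\mathcal I$ is independent, and $x=f\mathbb 1_{\mathcal I}$ satisfies $x(\phi(a))\ge f(a)$ on $U$. This shows $c^*\le H$. Also $w(a)\Delta(a)^{-q}\le c^*$ for $a\in\mathcal S$, so (2) and the choice $h\equiv\ln K$ give

$$(s+1)c^*\le\Lambda(s)\le(s+1+\ln K)c^*.\tag{3}$$

## Algorithm

Like BARBAR and Elise, our algorithm, Vigil, runs in epochs and observes an arm less often when its estimated gap $d_m(a)$ is large. It has two further ingredients.

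First, an arm with a very large estimated gap is put to *sleep*. Its estimate is frozen, and it only takes a cheap test in each epoch. The test must be reliable for the single arm $a^*$, so it needs no union bound over arms. An arm that fails is woken, and all arms are woken periodically.

Second, rounds not needed for exploration are spread over an independent set of apparently optimal arms. This set is inherited from the previous epoch as far as possible, which lets us handle any number of optimal arms.

Set $\kappa=4\cdot128^q$, $D=\lceil\log_2K\rceil$, and

$$L_m=2^m,\quad s_m=3\ln\frac{32Dm}{\delta},\quad \ell_m=s_m+\ln K,\quad \bar\varepsilon_m=\Big(\frac{2\kappa K\ell_m}{L_m}\Big)^{1/q}.$$

Let $\mathcal Z_m$ be the set of arms asleep in epoch $m$. Given a precision $\varepsilon$, call $a$ *near* if $d_m(a)\le\varepsilon$ and *far* otherwise. Put $g(a)=\max\{d_m(a),\varepsilon\}$ and $\hat w(a)=\min_{b\in\phi(a)}g(b)$. Define the convex program

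$$V_m(\varepsilon)=\min_{x,h\ge0}\ \sum_bx(b)g(b)+\sum_{a\in\mathcal Z_m}\hat w(a)g(a)^{-q}e^{-h(a)},\tag{4}$$

subject to $h(a)=\ln K$ for $a\notin\mathcal Z_m$, and $x(\phi(a))\ge(s_m+h(a))g(a)^{-q}$ for all far $a$.

**Algorithm 1 (Vigil).** The inputs are $p$ and $\delta$. Start from $d_1\equiv0$, $\mathcal Z_1=\mathcal I_0=\varnothing$ and $\varepsilon_0=1$. In epoch $m=1,2,\dots$:

1. Obtain $n_m$ and $g_m$ from Algorithm 2. For $L_m$ rounds, draw $I_t$ independently from $n_m/L_m$.
2. Let $\psi_a$ clip its argument to $[-\beta,\beta]$, where $\beta=(g_m(a)/128)^{1-q}$. Summing over the epoch, set
$$\bar r_m(a)=\frac{1}{n_m(\phi(a))}\sum_tO_t(a)\psi_a(\tilde r_t(a)).$$
3. Set $\hat r_m=\max_{b\notin\mathcal Z_m}\{\bar r_m(b)-g_m(b)/32\}$, and call a maximizer the *leader*.
4. For awake $a$, set $d_{m+1}(a)=\hat r_m-\bar r_m(a)+g_m(a)/32$. For sleeping $a$, keep $d_{m+1}(a)=d_m(a)$.
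5. Arm $a$ *passes* if $\bar r_m(a)+g_m(a)/16<\hat r_m$. If $D$ divides $m+1$, let $\mathcal Z_{m+1}=\varnothing$. Otherwise let $\mathcal Z_{m+1}$ consist of the passing arms with $d_{m+1}(a)\ge4K^4\bar\varepsilon_{m+1}$.

**Algorithm 2.** Start from $\varepsilon=\varepsilon_{m-1}/4$ and $\mathcal I=\{a\in\mathcal I_{m-1}:d_m(a)\le\varepsilon\}$.

1. Extend $\mathcal I$ to a maximal independent set of near arms, and solve (4).
2. If $\kappa\big(\ell_m|\mathcal I|\varepsilon^{1-q}+V_m(\varepsilon)\big)>\varepsilon L_m$, double $\varepsilon$ and go back to Step 1.
3. Name the current values $\varepsilon_m,\mathcal I_m,g_m,\hat w_m,x_m,h_m,V_m$, and set
$$n_m(b)=\kappa x_m(b)+\mathbb 1\{b\in\mathcal I_m\}\frac{L_m-\kappa x_m([K])}{|\mathcal I_m|}.$$

Recall that $\sigma_T=\ln(\ln(KT)/\delta)$, and let $T'=\min\{T,8/\Delta_{\min}\}$.

**Theorem 1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge3$,*

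$$\mathrm R(T)\lesssim C+\Lambda(\sigma_T)\ln T+H\ln(\min\{K,T\})\ln\frac{K\ln T'}{\delta}.$$

The next theorem, proved in Appendix B, matches the middle term.

**Theorem 2.** *There is a constant $c_0$, depending only on $p$, with the following property. Fix a graph, a gap vector $\Delta\in[0,1/16]^K$, $\delta\le1/100$, $A\ge2$, and $T$ such that*

$$T^{1/4}\ge c_0K\Delta_{\min}^{-q}\ln(1/\delta),\qquad \ln T\ge(\ln A)^2.$$

*Suppose a learner ensures $\Pr\{\mathrm R(T)\le AC+\sqrt T\}\ge1-\delta$ against every adversary, on every instance whose positive gaps are at least $\Delta_{\min}$. Then on some uncorrupted instance with gap vector $\Delta$, with probability at least $1/10$,*

$$\mathrm R(T)\gtrsim\frac{\Lambda(\sigma_T)\ln T}{\ln A}.$$

*For $p=2$, this holds even if all original and corrupted rewards lie in $[0,1]$.*

**Remark 1.** By (3), Theorem 1 with $p=2$ implies (1) with $C$ in place of $\alpha C$, although our absolute constants are larger. For $c_0$ large enough, Vigil meets the hypothesis of Theorem 2 with a constant $A$. The last term of Theorem 1 is bounded in $T$, and we do not claim that it is optimal.

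**Remark 2.** Formula (2) gives the following values.

| Instance | $\Lambda(s)$ |
|---|---|
| MAB | $(s+1)\sum_{a\in\mathcal S}\Delta(a)^{1-q}$ |
| Star, one optimal leaf, other gaps $\Delta$ | $(s+1+\ln(K-2))\Delta^{1-q}$ |
| $\alpha$ equal disjoint cliques, one optimal arm, other gaps $\Delta$ | $(\alpha-1)(s+1+\ln(K/\alpha))\Delta^{1-q}$ |
| Every sub-optimal arm has an optimal neighbor | $0$ |

On the star, $H=(K-2)\Delta^{1-q}$. So the coefficients of both $C$ and $\ln T$ in (1) shrink by a factor of order $K$.

**Remark 3.** For a fixed graph, fixed gaps with $c^*>0$, and fixed $\delta$, the optimal rate is $c^*\ln T\ln\ln T$. Theorem 2 uses the fact that $C$ is the realized corruption, as it is in (1). It does not conflict with $O(\ln T+\mathbb EC)$ bounds on expected regret.

## Theoretical Analysis

### Preliminaries

Let $C_m$ be the corruption in epoch $m$ and $\rho_m=C_m/L_m$. Define $u_1=0$ and $u_{m+1}=u_m/4+512\rho_m$. If round $T$ lies in epoch $M$, then $M\lesssim\ln T$ and

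$$\sum_{m\le M}u_mL_m\le2048\,C,\qquad u_mL_m\ge\tfrac12u_{m-1}L_{m-1}.\tag{5}$$

Call epoch $m$ *quiet* if $u_m\le\varepsilon_m/8$. Put $z_m=\bar\varepsilon_m/\Delta_{\min}$. Since $1\le\ell_{m+1}/\ell_m\le6/5$, we have

$$1/2\le z_{m+1}/z_m\le(3/5)^{1/q}.\tag{6}$$

We need one standard inequality. If $X_t\in[0,b]$ is adapted and has conditional mean $\bar X_t$, then $\exp(\sum_t(X_t-2\bar X_t)/b)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-s}$,

$$\sum_{t\le n}X_t\le2\sum_{t\le n}\bar X_t+bs\quad\text{for all }n.\tag{7}$$

Appendix A proves the following properties of the algorithm.

**Proposition 1.** *(i) In every epoch, $\varepsilon_m\le2\bar\varepsilon_m$, the set $\mathcal I_m$ is nonempty, sleeping arms are far, and $\sum_bn_m(b)g_m(b)\le2\varepsilon_mL_m$. Also $\varepsilon_1\ge8$. For each $\varepsilon$ tried, some independent set $\mathcal I$ of arms that are far at $\varepsilon$ satisfies*

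$$V_m(\varepsilon)\le2\ell_m\sum_{a\in\mathcal I}d_m(a)^{1-q}.\tag{8}$$

*(ii) With probability at least $1-\delta/2$, the following hold for all $m$ and $a$.*

- *(a) $\Delta(a)\le(5/4+u_m/\varepsilon_m)g_m(a)$.*
- *(b) If $m$ is quiet, then $d_m(a)\le6\Delta(a)+\varepsilon_m/2$.*
- *(c) If $m-1$ and $m$ are quiet, $D\nmid m$, and $z_{m-1}\le1/(8K^4)$, then $\sum_{a\in\mathcal S\setminus\mathcal Z_m}w(a)\Delta(a)^{-q}\lesssim V_{m-1}/\ell_{m-1}^2$.*

### Proof of Theorem 1

Work on the event in (ii). Let $R_m=\sum_bn_m(b)\Delta(b)$ and $\omega_m=\min\{1,K/z_m,K^4z_m\}$. We claim that

$$R_m\lesssim u_mL_m+\Lambda(s_m)+\mathbb 1\{D\mid m\}\ell_mc^*+\ell_mH\omega_m.\tag{9}$$

Parts (i) and (a) give $R_m\le\frac52\varepsilon_mL_m+2u_mL_m$. This proves (9) when $m$ is not quiet. In a quiet epoch,

$$\Delta(a)/2\le g_m(a)\le6\Delta(a)+\varepsilon_m,\tag{10}$$

and we distinguish three cases.

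**(1) $z_m\ge K$.** Since $\Delta_{\min}^{1-q}\le H$ and $q\ge2$,

$$R_m\lesssim\bar\varepsilon_mL_m=2\kappa K\ell_m\Delta_{\min}^{1-q}z_m^{1-q}\lesssim\ell_mH\omega_m.$$

**(2) $1/(16K^4)<z_m<K$.** Here $\omega_m\ge1/16$, so it suffices to show $R_m\lesssim\ell_mH+u_mL_m$.

In any quiet epoch, an arm with $d_m(a)>\varepsilon_m/2$ is sub-optimal by (b), and it has $\Delta(a)\le4d_m(a)$ by (10). So (8) gives

$$V_m(\varepsilon)\le2\cdot4^{q-1}\ell_mH\quad\text{for each tried }\varepsilon\ge\varepsilon_m/2.\tag{11}$$

Let $k_m$ be the number of optimal arms in $\mathcal I_m$. In a quiet epoch, all arms of $\mathcal I_m$ have $\Delta(a)\le2\varepsilon_m$, so

$$(|\mathcal I_m|-k_m)\varepsilon_m^{1-q}\le2^{q-1}H,\qquad\varepsilon_m^{-q}\sum_{a\in\mathcal I_m}\Delta(a)\le2^qH.\tag{12}$$

We prove by induction that every epoch satisfies

$$\varepsilon_mL_m\le2^q\kappa\ell_mk_m\varepsilon_m^{1-q}+2\cdot4^q\kappa\ell_mH+8u_mL_m.\tag{13}$$

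This is immediate if $m$ is not quiet. Suppose that $m$ is quiet and $\varepsilon_m=\varepsilon_{m-1}/4$, which forces $m\ge2$. By (b), the optimal arms of $\mathcal I_{m-1}$ are retained, so $k_m\ge k_{m-1}$. The left side of (13) has halved, while by (5) no term on the right has dropped by more than half.

In the remaining case, $m$ is quiet and $\varepsilon_m/2$ was rejected with a subset of $\mathcal I_m$. Then

$$\varepsilon_mL_m<2^q\kappa\ell_m|\mathcal I_m|\varepsilon_m^{1-q}+2\kappa V_m(\varepsilon_m/2),$$

and (11) and (12) give (13).

Now put $\xi=\sum_{a\in\mathcal I_m}\Delta(a)/(\varepsilon_m|\mathcal I_m|)\le2$. By (10), $R_m\le2\kappa V_m+\xi\varepsilon_mL_m$. By (12), $\xi k_m\varepsilon_m^{1-q}\le2^qH$. The desired bound follows from (11) and (13).

**(3) $z_m\le1/(16K^4)$.** Now $m\ge2$ and $z_{m-1}\le1/(8K^4)$. By (b) and (10), the near arms are exactly the optimal arms. Hence $R_m\le2\kappa V_m$.

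Take any $(x,h)$ that is feasible for $\Lambda(s_m)$, with $h\le\ln K$ everywhere and $h=\ln K$ on $\mathcal S\setminus\mathcal Z_m$. Cap each entry of $x$ at $\ell_m\Delta_{\min}^{-q}$, which preserves feasibility, and multiply $x$ by $2^q$. By (10), the result is feasible for (4), and

$$V_m\lesssim F(x,h)+\varepsilon_mK\ell_m\Delta_{\min}^{-q}\lesssim F(x,h)+\ell_mH\omega_m.\tag{14}$$

Taking $h\equiv\ln K$, and $x$ equal to $\ell_m$ times a minimizer for $c^*$, yields

$$V_m\lesssim\ell_m(c^*+H\omega_m).\tag{15}$$

This proves (9) if $D\mid m$.

If $m-1$ is not quiet, then the stopping rule of Algorithm 2 and $\varepsilon_{m-1}\le\Delta_{\min}/K$ give

$$8u_{m-1}L_{m-1}>\varepsilon_{m-1}L_{m-1}\ge\ell_{m-1}\varepsilon_{m-1}^{1-q}\ge\ell_{m-1}K\Delta_{\min}^{1-q}\ge\ell_{m-1}H.$$

So (15) implies $V_m\lesssim u_mL_m$.

Otherwise (c) applies, and the derivation of (15) is also valid in epoch $m-1$. Start from a minimizer for $\Lambda(s_m)$ and cap $h$ at $\ln K$, which adds at most $c^*$ to $F$. For each $a\in\mathcal S\setminus\mathcal Z_m$, raise $h(a)$ to $\ln K$ and add $\ell_m\Delta(a)^{-q}$ to $x(b)$, where $b\in\phi(a)$ has gap $w(a)$. By (c), the new pair has

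$$F(x,h)\lesssim\Lambda(s_m)+c^*+\ell_mV_{m-1}/\ell_{m-1}^2\lesssim\Lambda(s_m)+H\omega_m.$$

Together with (14), this completes the proof of (9).

**Summing over epochs.** Sum (9) over $m\le M$. The first term contributes $\lesssim C$ by (5). By (3) and $\ln K\le D$, the next two contribute at most $2M\Lambda(s_M)\lesssim\Lambda(\sigma_T)\ln T$.

For the last term, let $m_0$ be the first epoch with $K^4z_{m_0}\le1$. By (6), $m_0\lesssim\ln(8K/(\delta\Delta_{\min}))$. For $m>m_0$ we have $\ell_m\le(1+m-m_0)\ell_{m_0}$ and $\omega_m\le(3/5)^{(m-m_0)/q}$. Thus $\ell_m\omega_m\lesssim\ell_{m_0}\sqrt{\omega_m}$ for all $m$. Using (6) again,

$$\sum_{m\le M}\ell_m\omega_m\lesssim\ell_{\min\{M,m_0\}}\sum_{m\le M}\sqrt{\omega_m}\lesssim\ln\frac{K\ln T'}{\delta}\cdot\min\{M,\ln K\}.$$

Finally, (7) shows that with probability at least $1-\delta/2$,

$$\mathrm R(T)\le2\sum_{m\le M}R_m+2\ln(2/\delta)\quad\text{for all }T.$$

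The term $2\ln(2/\delta)$ is absorbed because $H\ge2^{1-q}$. □

## Conclusion and Future Work

For high-probability guarantees that are linear in the realized corruption, $\Lambda(\sigma_T)\ln T$ is the optimal leading term on every undirected graph and gap vector. This holds for both bounded and heavy-tailed rewards. The optimal horizon-independent term remains open. Our contribution is theoretical, and a practical version of Vigil would need much smaller constants.

## References

Alon, N.; and Spencer, J. 2016. *The Probabilistic Method*, 4th edition. Wiley.

Auer, P.; and Chiang, C.-K. 2016. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*.

Bubeck, S.; Cesa-Bianchi, N.; and Lugosi, G. 2013. Bandits with heavy tail. *IEEE Transactions on Information Theory* 59(11).

Buccapatnam, S.; Eryilmaz, A.; and Shroff, N. 2014. Stochastic bandits with side observations on networks. *SIGMETRICS*.

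Caron, S.; Kveton, B.; Lelarge, M.; and Bhagat, S. 2012. Leveraging side observations in stochastic bandits. *UAI*.

Cohen, A.; Hazan, T.; and Koren, T. 2016. Online learning with feedback graphs without the graphs. *ICML*.

Dann, C.; Wei, C.-Y.; and Zimmert, J. 2023. A blackbox approach to best of both worlds in bandits and beyond. *COLT*.

Gupta, A.; Koren, T.; and Talwar, K. 2019. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.

Hu, Z.; and Chen, C. 2025. A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. *NeurIPS*.

Huang, J.; Dai, Y.; and Huang, L. 2022. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. *ICML*.

Ingster, Y.; and Suslina, I. 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Ito, S.; Tsuchiya, T.; and Honda, J. 2022. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. *NeurIPS*.

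Jin, T.; and Zhou, H. 2026. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118.

Lee, C.-W.; Luo, H.; Wei, C.-Y.; Zhang, M.; and Zhang, X. 2021. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. *ICML*.

Lu, S.; Wang, G.; and Zhang, L. 2021. Stochastic graphical bandits with adversarial corruptions. *AAAI*.

Lykouris, T.; Mirrokni, V.; and Paes Leme, R. 2018. Stochastic bandits robust to adversarial corruptions. *STOC*.

Mannor, S.; and Shamir, O. 2011. From bandits to experts: On the value of side-observations. *NeurIPS*.

Marinov, T.; Mohri, M.; and Zimmert, J. 2022. Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality. *NeurIPS*.

Tani, N.; and Futami, F. 2026. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596.

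Wu, Y.; György, A.; and Szepesvári, C. 2015. Online learning with Gaussian payoffs and side observations. *NeurIPS*.

## A Proof of Proposition 1

**Lemma 1.** *Part (i) holds. Moreover, $n_m\ge0$, and $n_m(\phi(a))\ge\kappa(s_m+h_m(a))g_m(a)^{-q}$ for every arm $a$.*

*Proof.* The previous leader has $d_m=0$, as does every arm when $m=1$. So some arm is near and awake, and $\mathcal I_m\ne\varnothing$.

If $\varepsilon\le2\bar\varepsilon_m$, all sleeping arms are far by Step 5. Take $h\equiv\ln K$ and the greedy cover of the far arms with demands $\ell_md_m(a)^{-q}$. The second sum in (4) is then at most $d_m(a)^{1-q}$ for the first arm $a$ that is kept. This proves (8) for such $\varepsilon$.

The left side of the test in Algorithm 2 is therefore at most $2\kappa K\ell_m\varepsilon^{1-q}$. So every $\varepsilon\in[\bar\varepsilon_m,2\bar\varepsilon_m]$ is accepted. By induction and (6), the search starts at or below $\bar\varepsilon_m$, and hence $\varepsilon_m\le2\bar\varepsilon_m$. In the first epoch, acceptance requires $\varepsilon_1^q\ge\kappa/2$, so $\varepsilon_1\ge8$.

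Since $\varepsilon_mx_m([K])\le V_m$, acceptance gives

$$L_m-\kappa x_m([K])\ge\kappa\ell_m|\mathcal I_m|\varepsilon_m^{-q}.$$

Near arms are thus covered by the maximality of $\mathcal I_m$, and far arms by the constraints of (4). Lastly, $\sum_bn_m(b)g_m(b)\le\kappa V_m+\varepsilon_mL_m\le2\varepsilon_mL_m$. □

Call $a$ *accurate* in epoch $m$ if $|\bar r_m(a)-\mu(a)|\le g_m(a)/32+2\rho_m$.

**Lemma 2.** *Given the history before epoch $m$, arm $a$ is inaccurate with probability at most $3e^{-s_m-h_m(a)}$.*

*Proof.* Write $s=s_m+h_m(a)$, $\gamma=g_m(a)/128$, $\beta=\gamma^{1-q}$ and $n=n_m(\phi(a))$. Lemma 1 gives $\beta s/n\le\gamma/4$.

Clipping $r_t(a)$ changes its mean by at most $\beta^{1-p}=\gamma$, and leaves a second moment of at most $\beta^{2-p}=\beta\gamma$. The variables $O_t(a)\psi_a(r_t(a))$ are conditionally i.i.d. within the epoch. By Bernstein's inequality, with probability at least $1-2e^{-s}$,

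$$\Big|\frac1n\sum_tO_t(a)\psi_a(r_t(a))-\mu(a)\Big|\le\gamma+\sqrt{\frac{2\beta\gamma s}{n}}+\frac{4\beta s}{3n}\le3\gamma.$$

Corruption changes the $t$-th summand by at most $O_t(a)\min\{|\tilde r_t(a)-r_t(a)|,2\beta\}$. The second factor is fixed before $I_t$ is drawn, and $O_t(a)$ has conditional mean $n/L_m$. By (7), with probability at least $1-e^{-s}$, the estimate moves by at most $2\rho_m+\gamma/2$. The total error is below $4\gamma+2\rho_m$. □

**Lemma 3.** *With probability at least $1-\delta/2$, in every epoch, $a^*$ and all awake arms are accurate, and*

$$\sum_{a\in\mathcal Z_m\text{ inaccurate}}\hat w_m(a)g_m(a)^{-q}\le V_m/\ell_m^2.\tag{16}$$

*Proof.* The accuracy claims fail in epoch $m$ with probability at most $6e^{-s_m}$. The sum in (16) has conditional mean at most $3e^{-s_m}V_m$. By Markov's inequality, the total failure probability in the epoch is at most $9\ell_m^2e^{-s_m}$.

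Put $X=32Dm/\delta$. Then $\ell_m\le4D\ln X$ and $\ln^2X\le X$. So the failure probability is at most $9\delta^2/(64m^2)$, and these terms sum to less than $\delta/2$. □

Assume this event from now on. Accuracy gives $\hat r_m\le\mu(a^*)+2\rho_m$, and hence

$$d_{m+1}(a)\le\Delta(a)+g_m(a)/16+4\rho_m\quad\text{if $a$ is awake in epoch $m$,}\tag{17}$$

$$g_m(a)\le32\Delta(a)+128\rho_m\quad\text{if $a$ is accurate and passes in epoch $m$.}\tag{18}$$

**Lemma 4.** *For all $m$, we have $\hat r_m\ge\mu(a^*)-(\varepsilon_m+u_m)/16-2\rho_m$.*

*Proof.* We first show by induction that $d_m(a^*)\le\varepsilon_m/4+u_m$, which is clear for $m=1$. If $a^*$ is awake in epoch $m$, then (17) gives

$$d_{m+1}(a^*)\le(\varepsilon_m+u_m)/16+4\rho_m\le\varepsilon_{m+1}/4+u_{m+1}.$$

If it is asleep, it passed in epoch $m-1$, so $g_{m-1}(a^*)\le128\rho_{m-1}$ by (18). Whether its estimate was then frozen or updated, we get $d_{m+1}(a^*)=d_m(a^*)\le128\rho_{m-1}\le u_{m+1}$.

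When $a^*$ is awake, the lemma now follows from its accuracy. When it is asleep, let $b$ be the leader of epoch $m-1$. Since $a^*$ passed in that epoch,

$$\mu(b)\ge\hat r_{m-1}-2\rho_{m-1}\ge\mu(a^*)-4\rho_{m-1}\ge\mu(a^*)-u_m/16.$$

In epoch $m$, arm $b$ is awake with $g_m(b)=\varepsilon_m$. Its accuracy gives the claim. □

**Lemma 5.** *Part (a) holds, and for all $m$ and $a$,*

$$d_m(a)\le6\Delta(a)+\varepsilon_m/4+u_m+u_m^2/\bar\varepsilon_m.\tag{19}$$

*Proof.* Both statements hold for $m=1$, because $\varepsilon_1\ge8$ and $d_1\equiv0$.

Suppose $a$ was awake in epoch $m-1$. Its accuracy and Lemma 4 give

$$\Delta(a)\le d_m(a)+\varepsilon_m/4+u_m,\tag{20}$$

which implies (a). Inequality (19) follows by induction from (17), using $\varepsilon_{m-1}\le4\varepsilon_m$, the recursion for $u_m$, and $\bar\varepsilon_m\le\bar\varepsilon_{m-1}$.

Otherwise, $a$ was awake in some epoch $i-1$ and asleep in epochs $i,\dots,m-1$. Periodic waking ensures $m-i\le D-1$, so $u_i\le K^2u_m$. Also

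$$d:=d_m(a)=d_i(a)\ge4K^4\bar\varepsilon_i\ge\max\{\varepsilon_i,K^2\varepsilon_m\}.$$

Applying (20) at $i$ gives $\Delta(a)\le\frac54d+K^2u_m\le(\frac54+u_m/\varepsilon_m)d$, which is (a).

Applying (17) and (18) at $i-1$ gives $d\le3\Delta(a)+u_i$. So either $d\le6\Delta(a)$, or $d\le2K^2u_m$. In the second case,

$$d=\frac{d^2}{d}\le\frac{4K^4u_m^2}{4K^4\bar\varepsilon_m}=\frac{u_m^2}{\bar\varepsilon_m}.\qquad\square$$

Part (b) follows from (19) and $\varepsilon_m\le2\bar\varepsilon_m$.

For (c), let $a\in\mathcal S\setminus\mathcal Z_m$. By (a), $g_m(a)\ge\Delta(a)/2\ge4K^4\bar\varepsilon_m>\varepsilon_m$, so $d_m(a)\ge4K^4\bar\varepsilon_m$. Since $a$ is awake and $D\nmid m$, it failed the test in epoch $m-1$. Had it been accurate, (b) and Lemma 4 would give

$$\hat r_{m-1}-\bar r_{m-1}(a)-\frac{g_{m-1}(a)}{16}\ge\frac{7\Delta(a)}{16}-\frac{5\varepsilon_{m-1}}{32}-u_m\ge\frac{7\Delta(a)}{16}-\frac{3\varepsilon_m}{4}>0,$$

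a contradiction. So $a$ was inaccurate, and therefore asleep, in epoch $m-1$. Since $w(a)\le2\hat w_{m-1}(a)$ and $g_{m-1}(a)\le7\Delta(a)$, part (c) follows from (16). □

## B Proof of Theorem 2

Hiding the best arm until one of several geometric time windows is an idea of Auer and Chiang (2016), also used by Lykouris, Mirrokni, and Paes Leme (2018) and Lee et al. (2021). Lemma 7 extends it so that the adversary can try every window in a single run. Lemma 8 uses the second-moment method for mixtures (Ingster and Suslina 2003).

**Instances.** Arms are independent, and optimal arms have a constant reward. The reward of $a\in\mathcal S$ is a function of a Bernoulli bit with parameter $\theta$. Write $\Delta=\Delta(a)$.

- For $p=2$, the constant is $1/2$ and the reward of $a$ is its bit. Set $\theta=1/2-\Delta$ and $\theta'=1/2+\Delta$.
- For $p<2$, the constant is $0$. Set $\theta=(8\Delta)^q$ and $\theta'=2\theta$. The reward of $a$ is $-3\Delta$ plus $2\Delta/\theta$ times its bit. Under either parameter, its $L_p$ norm is at most $3\Delta+2^{1/p}/4\le1$.

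The *view* is the learner's sequence of actions and observations. Let $\mathbb P$ be its law on this instance without corruption.

The instance $\nu_a$ replaces $\theta$ by $\theta'$ for arm $a$ alone, which makes $a$ optimal by a margin of $\Delta$. Both constructions satisfy $\Delta^q\le\theta'-\theta\le\theta$. Moreover, the Bernoulli divergences $\mathrm{KL}(\theta\|\theta')$ and $\chi^2(\theta'\|\theta)$ are at most $\chi_a:=2(8\Delta)^q\le1/2$.

**Windows.** Let $t_j=\lceil20A\rceil^j\lceil T^{3/4}\rceil$, and let $J$ be the largest index with $t_J\le T$. Window $j\in[J]$ is $(t_{j-1},t_j]$. For large $c_0$, the hypotheses give

$$J\ge100,\qquad J\gtrsim\ln T/\ln A\ge\sqrt{\ln T},\qquad\ln(J/\delta)\gtrsim\sigma_T.$$

Let $B$ be the least number with $\mathbb P\{\mathrm R(T)\le B\}\ge0.9$. Then $\mathbb P\{\mathrm R(T)\ge B\}\ge0.1$, so it suffices to prove $B\gtrsim J\Lambda(\sigma_T)$. By (3), $\Lambda(\sigma_T)\ln T\lesssim\sqrt T$. We may therefore assume $B<\sqrt T$.

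In $\nu_a$, an adversary *presents* a parameter $\vartheta\in[2\theta-\theta',\theta']$ by changing a bit $1$ of arm $a$ to $0$ with probability $1-\vartheta/\theta'$. All our adversaries are of this kind.

**Lemma 6.** *In $\nu_a$, against any such adversary, the following event has probability at most $2\delta$: for some $j$, no corruption occurs after round $t_{j-1}$, and $a$ is played in at most half of window $j$.*

*Proof.* In each round, a change has conditional probability at most $2(\theta'-\theta)$ and costs $2\Delta/(\theta'-\theta)$. By a Chernoff bound, the corruption up to $t_{j-1}$ is at most $8\Delta t_{j-1}$ for all $j$, except with probability $Je^{-2\Delta^qt_0/3}\le\delta$. Outside this exception, the event implies

$$\mathrm R(T)\ge(10A-\tfrac12)\Delta t_{j-1}>AC+\sqrt T.$$

By hypothesis, this has probability at most $\delta$. □

**Lemma 7.** $B\gtrsim J\sigma_Tc^*$.

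*Proof.* Fix $a\in\mathcal S$. For each window $j$, define a function $\pi_j$ of the view. It starts at $1/8$. Each observation of $a$ in the window multiplies it by $\theta'/\theta$ if the bit is $1$, and by $(1-\theta')/(1-\theta)$ otherwise. Once $\pi_j>1/2$, it is frozen and the window is *closed*.

Consider the following adversary in $\nu_a$. Before the first window, and whenever no window is open, it presents $\theta$. At the start of each window it secretly becomes *idle* with probability $1/8$. While the window is open, an idle adversary does nothing, and a non-idle one presents

$$\vartheta=\frac{\theta-\pi_j\theta'}{1-\pi_j}\in[2\theta-\theta',\theta].$$

Since $\pi_j\theta'+(1-\pi_j)\vartheta=\theta$, Bayes' rule and induction over the rounds show two facts:

- The view has law exactly $\mathbb P$.
- Given the view, the idle indicators are independent, and their probabilities are the final values $\pi_j$.

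Let $\mathcal J$ be the set of windows that never close and in which $a$ is played at most half the time. Modify the adversary so that it stops forever after the first idle window in $\mathcal J$. This does not change the probability that such a window exists. Lemma 6 therefore gives

$$\mathbb E_{\mathbb P}\Big[1-\exp\Big(-\sum_{j\in\mathcal J}\pi_j\Big)\Big]\le2\delta.$$

By Markov's inequality, $\sum_{j\in\mathcal J}\pi_j\le40\delta$ with probability at least $0.9$.

Under $\mathbb P$, each $\pi_j$ is a martingale, so a window closes with probability at most $1/4$. With probability at least $1/2$, at most $J/2$ windows close. If $\mathrm R(T)\le B$, then $a$ is played fewer than $t_0$ times, which is less than half of any window. Hence, with probability at least $0.3$,

$$\mathrm R(T)\le B,\qquad|\mathcal J|\ge J/2,\qquad\sum_{j\in\mathcal J}\pi_j\le40\delta.\tag{21}$$

Let $\tau\le T$ be the last round with $\mathrm R(\tau)\le B$. Let $x(b)$ be the expected number of plays of $b$ up to $\tau$ under $\mathbb P$. Then $\sum_bx(b)\Delta(b)\le B$, and $x$ does not depend on $a$.

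Put $f(v)=v-1-\ln v\ge0$, and consider the process $Y=\sum_jf(8\pi_j)$, which starts at $0$. Each observation of $a$ increases $Y$ by at most $\mathrm{KL}(\theta\|\theta')$ in conditional expectation. The event $\{t\le\tau\}$ is determined by $I_1,\dots,I_t$. Therefore $\mathbb EY_\tau\le\chi_ax(\phi(a))$.

On the event (21) we have $\tau=T$, and Jensen's inequality gives

$$Y_\tau\ge\sum_{j\in\mathcal J}\ln\frac{1}{8e\pi_j}\ge\frac J2\ln\frac{J}{640e\delta}\gtrsim J\sigma_T,$$

where we used $J/\delta\ge10^4$. Thus $x(\phi(a))\gtrsim J\sigma_T\Delta(a)^{-q}$ for every $a\in\mathcal S$. The definition of $c^*$ gives the lemma. □

It remains to account for the logarithmic term in (2). Let $y$ attain $\Lambda(\sigma_T)$, and put $\zeta_a=\sqrt{w(a)/y(a)}$ when $y(a)>0$. With $\zeta_0=100\ln(10K)$, define

$$U=\{a:y(a)>0,\ \zeta_0\le\zeta_a\le K\},\qquad N_a=\Big\lfloor\frac{\ln\zeta_a}{2\chi_a}\Big\rfloor,\qquad W=\sum_{a\in U}y(a)N_a.$$

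An arm with $\zeta_a>K$ has $2y(a)\Delta(a)^{-q}\ln\zeta_a\le c^*/K$. Arms with $\zeta_a<\zeta_0$ have $\ln\zeta_a\lesssim\sigma_T$. So (2) gives

$$\Lambda(\sigma_T)\lesssim\sigma_Tc^*+W.\tag{22}$$

**Lemma 8.** *If $W>c^*$, then $B\ge JW/60$.*

*Proof.* When $\mathrm R(T)\le B$, at most $J/10$ windows have regret above $10B/J$. So we can fix a window $j$ whose regret is at most $10B/J$ with $\mathbb P$-probability at least $0.8$.

For $a\in U$, let $Z_a(t)$ be the likelihood ratio of $\theta'$ to $\theta$ for the observations of $a$ in this window up to round $t$. Freeze it after $N_a$ observations, or as soon as it exceeds $\zeta_a$. Write $Z_a$ for its final value. Then

$$Z_a(t)\le2\zeta_a,\qquad\mathbb EZ_a^2\le(1+\chi_a)^{N_a}\le\sqrt{\zeta_a}.$$

Under $\mathbb P$, these are martingales whose increments are independent given the past and $I_t$. Let $Q_a$ be the law with density $Z_a$ with respect to $\mathbb P$.

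*Arm $a$ is observed often under $Q_a$.* Until the freeze or the end of the window, $Q_a$ agrees with the view in $\nu_a$ against the adversary that presents $\theta$ through round $t_{j-1}$ and then stops. Since $N_a\le t_0$, Lemma 6 shows that the freeze occurs with probability at least $0.98$. Also $Q_a\{Z_a>\zeta_a\}\le\mathbb EZ_a^2/\zeta_a\le0.06$. Hence

$$Q_a\{a\text{ is observed at least }N_a\text{ times in the window}\}\ge0.9.\tag{23}$$

*The mixture is close to $\mathbb P$.* Let $\lambda_a=y(a)N_a/W$ and $Q=\sum_a\lambda_aQ_a$. The $Z_a$ are uncorrelated, and

$$y(a)N_a\sqrt{\zeta_a}\le w(a)\Delta(a)^{-q}/\zeta_a\le c^*/\zeta_0.$$

So the density of $Q$ has variance at most $\max_a\lambda_a\sqrt{\zeta_a}\le0.01$. Thus $Q$ and $\mathbb P$ differ by at most $0.1$ on every event.

*The reweighted $y$ stays nearly feasible.* We claim that, with $\mathbb P$-probability at least $0.9$,

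$$\sum_{a\in U\cap\phi(b)}y(a)Z_a(t)\le3\Delta(b)\quad\text{for all $b$ and $t$.}\tag{24}$$

If $\Delta(b)=0$, the sum is empty. Otherwise let $\eta=\ln(10K)/\Delta(b)$. The product $\prod_{a\in U\cap\phi(b)}(1+\eta y(a)Z_a(t))$ is a martingale that starts at no more than $10K$. Each term $\eta y(a)Z_a(t)$ is at most $2\ln(10K)/\zeta_a\le1$. Since $1+v\ge2^v$ on $[0,1]$, a violation of (24) makes the product exceed $(10K)^2$. Ville's inequality and a union bound over $b$ prove the claim.

*Combining the estimates.* For $t$ in the window, let $X_t$ indicate that the window's regret through round $t$ is at most $10B/J$ and that the inequalities (24) hold at time $t-1$. All $X_t$ equal $1$ with probability at least $0.7$ under $\mathbb P$, and hence at least $0.6$ under $Q$. Together with (23), this gives

$$\frac12\le\sum_{a\in U}\frac{\lambda_a}{N_a}\,\mathbb E_{Q_a}\sum_tX_tO_t(a).$$

The variable $X_tO_t(a)$ is determined by the past and $I_t$. Multiplying by $W$ and changing measure, we obtain

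$$\frac W2\le\mathbb E_{\mathbb P}\sum_tX_t\sum_{a\in U\cap\phi(I_t)}y(a)Z_a(t-1)\le3\,\mathbb E_{\mathbb P}\sum_tX_t\Delta(I_t)\le\frac{30B}{J}.\qquad\square$$

Lemmas 7 and 8 and inequality (22) give $B\gtrsim J\Lambda(\sigma_T)$, which proves Theorem 2. □
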